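# The Exact Price of Collaboration: Sharp Generalization Bounds in Cross-Silo Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cross-silo federated learning (FL), a client that joins a group gains samples but trains on a distribution other than its own. For $\mu$-strongly convex, $L$-Lipschitz losses, Sun, Kountouris and Zhang bounded the resulting test error by $4L^2/(\delta\mu n)+d_1+\lambda$. Here $n$ is the group's sample size, $1-\delta$ is the confidence, and $d_1$ and $\lambda$ measure the distribution shift. We prove that the client's excess test error is at most
$$\frac{L^2}{2\mu}\Big(d_1+\sqrt{\tfrac{2\ln(1/\delta)+6}{n}}\Big)^2,$$
with $d_1$ now measured on feature-label pairs. No smoothness is assumed, and both leading constants are optimal. Even for $d_1=0$, the best previous bound was sharp only up to a constant factor. A matching lower bound for all learning algorithms determines the minimax error up to a factor $1+o(1)$. For non-convex losses, we propose a random-splitting collaborative training (RSCT) scheme. Without knowing which clients are similar, it gives every client an approximate stationary point of its own loss, with a nearly optimal speedup.

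## 1 Introduction

Federated learning lets several data owners train a model without exchanging their data. In the cross-silo setting the owners are a few organizations, and each judges the model by its error on its own distribution. A larger group has less sampling error, but its pooled distribution may be further from that of any given member. To decide whom to train with, a client must weigh one effect against the other.

Sun, Kountouris and Zhang [1, Theorem 1] quantified this trade-off. They showed that, with probability $1-\delta$, a client in a group with $n$ samples has test error at most
$$\frac{4L^2}{\delta\mu n}+d_1+\lambda, \tag{1}$$
where $d_1$ compares the feature distributions and $\lambda$ compares the labeling functions. From (1) they derived a utility function and a clustering scheme, HCCT, whose convergence they analyzed for non-convex losses [1, Theorem 2].

The first term of (1) has since been improved to $O(L^2\ln(1/\delta)/(\mu n))$ [6], [8]. However, the point at which collaboration stops paying depends on the constants in the two competing terms, and these were not known. The convergence bound of [1] leaves a second gap. It contains the average gradient dissimilarity within groups, which does not vanish while dissimilar clients stay together.

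We address both gaps. The contributions are the following.

- We replace the factor $4/\delta$ in (1) by $3+\ln(1/\delta)$, and the coefficient of the logarithm is optimal. We also obtain a quadratic dependence on the divergence, again with the optimal constant (Theorem 1).
- We prove a lower bound for all algorithms (Theorem 2). It identifies the minimax error of a client in a large group up to a factor $1+o(1)$ (Corollary 1).
- We propose RSCT, in which, as in HCCT, a client computes gradients only at its own group's model. Its guarantee holds for each client separately and has no residual heterogeneity term (Theorem 3). Its dependence on the gradient noise is optimal up to logarithmic factors (Proposition 1).

**Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the generalization bounds. Sections 5 and 6 describe and analyze RSCT, and Section 7 concludes. Full proofs are in the appendices.

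## 2 Related Works

**Generalization of empirical risk minimization.** Bound (1) combines the stability bound of Shalev-Shwartz *et al.* [2] with the domain adaptation bound of Ben-David *et al.* [3]. Building on [4], [5], Klochkov and Zhivotovskiy [6] obtained the rate $L^2\ln n\ln(1/\delta)/(\mu n)$. Nguyen-Cung and Nguyen [7], [8] removed the factor $\ln n$, and theirs is the closest result to Theorem 1. These proofs use general moment inequalities for stable algorithms, which are sharp only up to universal constants. For convex losses, van Parys [9] studies optimal failure exponents of a subgradient method.

Our proof uses no such moment inequality. It keeps the one-sample perturbation of [2], and it shares with Chatterjee's method [10] the idea of testing an exchangeability relation against a weight function. The ingredient we add is a projection onto the sublevel sets of the population risk.

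**The cost of heterogeneity.** Quadratic sensitivity of strongly convex problems to Lipschitz perturbations is classical [11], and the last step in the proof of Theorem 1 is of this kind. Chen *et al.* [12] showed, at the level of rates and for a different heterogeneity measure, that choosing between local and pooled training can be minimax optimal. Corollary 1 is an alternative of this type with the exact constant. Data-driven choices of collaborators are studied in [13], [14].

**Clustered and personalized optimization.** Sattler *et al.* [15] split groups recursively according to their gradients. The analyses in [16], [17] assume separated clusters, and the optimal speedups in [18], [19] use side information about the biases between clients. The theory of [20] is stated in terms of exact gradients. The method of [21] serves one target client, and its main guarantee assumes biases that are constant in time. The work [22] treats linear stochastic approximation. Theorem 3 has none of these restrictions. Its splitting step is the random partition of Călinescu, Karloff and Rabani [23], analyzed through ratios of ball sizes as in [24].

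## 3 Preliminaries

### 3.1 Cross-Silo FL

There are $N$ clients. Client $i$ has a distribution $\mathcal P_i$ over examples $z=(\mathbf x,y)$. Models lie in a closed convex set $\mathcal W\subseteq\mathbb R^M$. For a measurable, integrable loss $l(w,z)$, the test error and excess test error of client $i$ are
$$\epsilon_i(w)=\mathbb E_{z\sim\mathcal P_i}\,l(w,z),\qquad \mathcal E_i(w)=\epsilon_i(w)-\min_{\mathcal W}\epsilon_i .$$

Fix a group $\mathcal C$ whose members have dataset sizes $D_j$. Put $n=\sum_{j\in\mathcal C}D_j$ and $\hat{\mathcal P}=\sum_{j\in\mathcal C}(D_j/n)\mathcal P_j$. Define $\epsilon_{\mathcal C}$ and $\mathcal E_{\mathcal C}$ from $\hat{\mathcal P}$ in the same way. The group trains
$$\hat w=\arg\min_{w\in\mathcal W}\sum_{k=1}^n l(w,z_k)$$
on independent examples. We consider two sampling models and attach a constant $c$ to each.

- **Mixture sampling** ($c=1$): every $z_k$ has law $\hat{\mathcal P}$. This is the model used for (1).
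- **Quota sampling** ($c=2$): exactly $D_j$ of the examples have law $\mathcal P_j$.

We write $d_1(\mathcal P,\mathcal Q)=\int|d\mathcal P-d\mathcal Q|$. This divergence is taken on pairs $(\mathbf x,y)$, so it includes differences in labeling.

### 3.2 Motivating Example

Let $z\in\{-1,1\}$ and $l(w,z)=\frac\mu2w^2-L'zw$. The unconstrained empirical minimizer is $L'\bar z/\mu$, where $\bar z$ is the sample mean. A client whose own mean is $\theta$ has excess error $\frac{L'^2}{2\mu}(\bar z-\theta)^2$.

The difference $\bar z-\theta$ consists of a bias of size $d_1$ and a fluctuation that can reach about $\sqrt{2\ln(1/\delta)/n}$. Thus the two effects are added first and then squared. The next section shows that, to leading order, no strongly convex Lipschitz loss in any dimension behaves worse.

## 4 Generalization Analysis

### 4.1 A Sharp Bound on the Test Error

**Theorem 1.** *Suppose that $l(\cdot,z)$ is $\mu$-strongly convex and $L$-Lipschitz on $\mathcal W$ for every $z$, and let $0<\delta<1$. With probability at least $1-\delta$,*
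$$\mathcal E_{\mathcal C}(\hat w)\le\frac{cL^2}{\mu n}\Big(3+\ln\frac1\delta\Big). \tag{2}$$
*On the same event, every client $i$ satisfies*
$$\mathcal E_i(\hat w)\le\frac{L^2}{2\mu}\left(d_1(\hat{\mathcal P},\mathcal P_i)+\sqrt{\frac{2c\,(3+\ln(1/\delta))}{n}}\right)^2. \tag{3}$$
*In (3), $d_1$ may be replaced by $\zeta_i/L\le d_1$, where $\zeta_i$ is the Lipschitz constant of $\epsilon_i-\epsilon_{\mathcal C}$ on $\mathcal W$.*

*Proof.* We perturb the sample by one example and apply first-order optimality in the direction of a sublevel set of $\epsilon_{\mathcal C}$. This gives a differential inequality $Q\le-Q'$ for a smoothed tail $Q$ of the excess error. See Appendices A and B. ∎

**Remark 1.** The proof of (1) takes the group's minimal risk to be zero and bounds its risk by $4L^2/(\delta\mu n)$. Substituting (2) at that step replaces $4/\delta$ by $3+\ln(1/\delta)$, which is smaller for every $\delta$. At $\delta=0.01$, the factor falls from $400$ to less than $7.7$. Like (1), Theorem 1 concerns a fixed group. To cover a data-dependent choice among $G$ groups, a union bound adds $\ln G$ in (2), whereas it multiplies the first term of (1) by $G$.

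**Remark 2.** For differentiable risks, $\zeta_i\le\sup_w\|\nabla\epsilon_i(w)-\nabla\epsilon_{\mathcal C}(w)\|$. Gradient discrepancy, used in [1] as a proxy for the divergence, therefore controls the test error directly.

### 4.2 The Minimax Error of Collaboration

The next bound applies to any algorithm, including one that knows which client supplied each example.

**Theorem 2.** *Let $i\in\mathcal C$, $d\ge0$ and $0<\delta\le1/4$. Put*
$$A=\sqrt{2\ln\tfrac1{2\delta}}-1,\qquad \beta=\min\Big\{\frac A{\sqrt{D_i}},\ \Big(1-\sqrt{\tfrac{D_i}n}\Big)d+\frac A{\sqrt n}\Big\}.$$
*There is a $\mu$-strongly convex, $L$-Lipschitz loss with the following property in either sampling model. For every algorithm there are distributions with $\max_{j\in\mathcal C}d_1(\mathcal P_i,\mathcal P_j)\le d$ under which its output $w$ satisfies*
$$\mathcal E_i(w)\ge\frac{L^2}{8\mu}\big(1-e^{-2\beta}\big)^2$$
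*with probability greater than $\delta$.*

Under quota sampling, consider all instances that satisfy the hypotheses of Theorem 1 and $d_1(\hat{\mathcal P},\mathcal P_i)\le d$. Let $\mathcal M$ be the infimum of those $r$ for which some algorithm achieves $\Pr(\mathcal E_i>r)\le\delta$ on every such instance. The algorithm may know $d$.

**Corollary 1.** *Suppose that $\delta$, $\ln(1/\delta)/D_i$, $D_i/n$ and $\ln(2|\mathcal C|)/\min_jD_j$ all tend to zero. Then, uniformly in $d$,*
$$\mathcal M=(1+o(1))\,\frac{L^2}{2\mu}\min\left\{\sqrt{\frac{2\ln(1/\delta)}{D_i}},\ d+\sqrt{\frac{2\ln(1/\delta)}n}\right\}^2. \tag{4}$$

Both statements are proved in Appendix C. The first entry of the minimum is attained by independent training. The second is attained by pooled training after a vanishing fraction of the data is discarded. Since Theorem 2 also covers mixture sampling, neither leading constant in (3) can be reduced when $c=1$.

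## 5 Random-Splitting Collaborative Training Scheme

We now turn to non-convex losses and to groups that must be found during training. Client $i$ seeks a stationary point of $J_i:\mathbb R^M\to\mathbb R$. This may be its empirical loss, as in [1], or its test error if gradients are computed on fresh examples.

RSCT uses an accuracy parameter $\gamma$ and the constants $H,\Delta,\sigma$ of Section 6. Set
$$B=\lceil200\ln(2N)\rceil,\quad R=40+\lceil H\Delta/\gamma^2\rceil,\quad T=BR,\quad \rho=\gamma/B,\quad \Lambda=T\rho=R\gamma .$$

**Algorithm 1 (RSCT).** Start with all clients in one group. In each epoch $t=0,\dots,T-1$, every group $\mathcal C$ with model $w$ does the following.

1. *Reset.* If $R$ divides $t$, set $w=w^0$.
2. *Probe.* Draw $\tau$ uniformly from $[\rho,\rho+\Lambda]$. Each member $j$ computes an estimate $\tilde g_j$ that is within $\tau/(3B)$ of $\nabla J_j(w)$ with probability at least $1-1/(100NT)$.
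3. *Train.* Each member computes $\lceil\sigma^2/(|\mathcal C|\gamma^2)\rceil$ fresh stochastic gradients at $w$. With $\hat g$ the average over the group, set $w\leftarrow w-\hat g/H$.
4. *Split.* Order $\mathcal C$ uniformly at random. Each member $j$ selects the first $p\in\mathcal C$ with $\|\tilde g_p-\tilde g_j\|\le\tau$. Members with the same selection form a new group, which inherits $w$.

Each client returns the model at which it computed gradients in a uniformly random epoch.

### 5.1 Discussions

**Computing the probes.** We use the median-of-means method [25]. A client forms $k=\lceil8\ln(100NT)\rceil$ means, each of $\lceil324B^2\sigma^2/\tau^2\rceil$ stochastic gradients. It returns a mean that is within $2\tau/(9B)$ of more than half of the means, or an arbitrary one if none exists.

By Chebyshev's inequality, each mean is within $\tau/(9B)$ of the gradient with probability at least $3/4$. By Hoeffding's inequality, a majority are that close with probability at least $1-e^{-k/8}$. In that case the returned mean is within $\tau/(3B)$.

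**Running time.** Members of a group compute equally many gradients, and groups never merge. The number of gradients computed by a client is therefore also its parallel running time. Accurate probes are expensive, but they are rare because $\tau$ is usually large.

## 6 Convergence Analysis

**Assumption 1** (Smoothness). Each $\nabla J_i$ is $H$-Lipschitz, and $J_i(w^0)-\inf J_i\le\Delta$.

**Assumption 2** (Gradient noise). Stochastic gradients use independent randomness, are unbiased, and have mean squared error at most $\sigma^2$, where $\sigma>0$.

No similarity assumption is made. The quantities $\kappa_{i,j}=\sup_w\|\nabla J_i(w)-\nabla J_j(w)\|$ are unknown to the algorithm and may be infinite. Let
$$\mathcal N_i=\{j:\kappa_{i,j}\le\gamma/(3B^2)\},\qquad m_i=|\mathcal N_i|\ge1 .$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\gamma^2\le H\Delta$. For each client $i$, with probability at least $2/3$, its output $w_i$ satisfies $\|\nabla J_i(w_i)\|\le40\gamma$ and the number of stochastic gradients it computes is*
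$$O\left(B\,\frac{H\Delta\sigma^2}{m_i\gamma^4}+\Big(B\,\frac{H\Delta}{\gamma^2}+B^4\,\frac{\sigma^2}{\gamma^2}\Big)\ln(NT)\right). \tag{5}$$

*Proof.* The logarithm of the size of client $i$'s group can fall by at most $\ln N$ in total. We charge to this decrease both the client's disagreement with its group and the probability of splitting $\mathcal N_i$. See Appendix D. ∎

**Corollary 2.** *By repeating RSCT, all clients simultaneously obtain $\|\nabla J_i(w_i)\|\le42\gamma$ with probability $1-\delta$. Client $i$ obtains its output in time at most (5) times a polynomial in $\ln(2N/\delta)$.*

**Proposition 1.** *Let $N\ge2m-1$ and $\gamma^2\le c_0H\Delta$, where $c_0>0$ is a small universal constant. Consider a scheme in which each client evaluates one stochastic gradient per step, at any point. Suppose that it achieves $\|\nabla J_i(w_i)\|\le\gamma$ within $S$ steps with probability $2/3$ whenever Assumptions 1 and 2 hold and at least $m$ clients have the loss $J_i$. Then*
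$$S=\Omega\Big(\frac{H\Delta\sigma^2}{m\gamma^4}+\frac{\sigma^2}{\gamma^2}\Big).$$

Both statements are proved in Appendix E. In Theorem 3, heterogeneity affects the running time but does not limit the attainable accuracy. The cost of not knowing $\mathcal N_i$ consists of logarithmic factors and a term of order $\gamma^{-2}$.

## 7 Conclusions

We determined the optimal leading constants in a client's generalization bound, and with them the minimax error of collaboration. We also gave a grouping scheme with a nearly optimal guarantee for each client under non-convex losses.

Two questions remain open. We do not know whether $c=2$ can be reduced to $1$ under quota sampling without discarding data. We also do not know whether the factor $B^2$ in the definition of $\mathcal N_i$ is necessary. The constants in RSCT were chosen to keep the proof short, and the scheme has not been tested experimentally.

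## Appendix A: Additional Lemma

In Appendices A and B we measure distances in units of $cL/(\mu n)$ and losses in units of $cL^2/(\mu n)$. Each loss is then $1$-Lipschitz, and a sum of $n$ losses is $c$-strongly convex. Together these properties force $\mathcal W$ to be bounded.

**Lemma 1.** *On an extension of the probability space there are an example $z\sim\hat{\mathcal P}$ independent of $\hat w$, a point $w\in\mathcal W$, and a subgradient $g$ of $l(\cdot,z)$ at $w$ with $\|g\|\le1$, such that the following hold.*

*(i) The distance $a=\|\hat w-w\|$ satisfies $a\le1$ and $\langle g,\hat w-w\rangle\ge2a^2-a$.*

*(ii) For all measurable $\psi:\mathcal W\to[0,1]$ and $\pi:\mathcal W\to\mathcal W$,*
$$\mathbb E\big[\psi(w)\langle g,w-\pi(w)\rangle\big]\le0 .$$

*Proof.* Extend each loss to $\mathbb R^M$ by $u\mapsto\min_{u'\in\mathcal W}\{l(u',z)+\|u-u'\|\}$. The extension is convex and $1$-Lipschitz, so its subgradients exist and have norm at most $1$. By the subdifferential sum rule, any sample with empirical minimizer $w$ has subgradients $g_k$ at $w$, one for each example, such that
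$$\Big\langle\sum_kg_k,\ u-w\Big\rangle\ge0\qquad\text{for all }u\in\mathcal W. \tag{6}$$
Such tuples form a compact convex set, and we take its element of least norm. This choice is measurable and commutes with permutations of the sample.

Let $f=\sum_{k\le n}l(\cdot,z_k)$, and let $G$ be a subgradient of $f$ at a point $w\in\mathcal W$. With $a=\|\hat w-w\|$, strong convexity gives
$$f(\hat w)\ge f(w)+\langle G,\hat w-w\rangle+\tfrac c2a^2,\qquad f(w)\ge f(\hat w)+\tfrac c2a^2 .$$
Adding these yields
$$\langle G,w-\hat w\rangle\ge ca^2. \tag{7}$$

*Mixture sampling.* Append an independent example $z=z_{n+1}$. Let $w$ and $(g_k)$ belong to the enlarged sample, and put $g=g_{n+1}$. Add (6) with $u=\hat w$ to (7) with $G=\sum_{k\le n}g_k$. This gives $\langle g,\hat w-w\rangle\ge a^2$. Hence $a\le1$, so $a^2\ge2a^2-a$, which proves (i).

By exchangeability, the expectation in (ii) is unchanged if $g$ is replaced by the average of the $g_k$. It is then nonpositive by (6).

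*Quota sampling.* Choose $k^*$ uniformly from $\{1,\dots,n\}$, and replace $z_{k^*}$ by an independent copy $z$. Given the original sample, $z$ has law $\hat{\mathcal P}$. Let $w$ and $(g_k)$ belong to the new sample, and put $g=g_{k^*}$. The new sample is independent of $k^*$, so averaging over $k^*$ and using (6) proves (ii).

Let $g'$ be a subgradient of the removed loss at $w$. Add (6) with $u=\hat w$ to (7) with $G=g'+\sum_{k\ne k^*}g_k$. This gives $\langle g-g',\hat w-w\rangle\ge2a^2$. Since $\|g\|,\|g'\|\le1$, both claims in (i) follow. ∎

## Appendix B: Proof of Theorem 1

Let $X=\mathcal E_{\mathcal C}(\hat w)$. In the present units, (2) follows from
$$\Pr(X\ge x+3)\le e^{-x}\qquad(x\ge0). \tag{8}$$
For $r\ge0$, let $K_r=\{u\in\mathcal W:\mathcal E_{\mathcal C}(u)\le r\}$ and $s_r=\operatorname{dist}(\hat w,K_r)$. The set $K_r$ is nonempty, closed and convex.

Fix $x\ge0$, let $\pi$ be the projection onto $K_x$, and take $(z,w,g)$ from Lemma 1. Write
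$$s=s_x,\qquad y=(X-x)_+,\qquad h=l(\hat w,z)-l(\pi\hat w,z).$$
Then $|h|\le s$. Since $z$ is independent of $\hat w$, we also have $\mathbb E[h\mid\hat w]\ge y$.

**A pointwise inequality.** Projections onto convex sets are firmly nonexpansive, which means that
$$\big\|(\pi\hat w-\pi w)-\tfrac12(\hat w-w)\big\|\le a/2 .$$
Lemma 1(i) therefore gives
$$\langle g,\pi\hat w-\pi w\rangle\ge\tfrac12(2a^2-a)-\tfrac a2=a^2-a .$$
The subgradient inequality and Lipschitz continuity give
$$\langle g,w-\pi\hat w\rangle\ge l(w,z)-l(\pi\hat w,z)\ge h-a .$$
Adding the last two inequalities, we obtain
$$\langle g,w-\pi w\rangle\ge h+a^2-2a\ge h-1. \tag{9}$$

**Choosing the weight.** Let $\phi(u)=1-2/u$ for $u\ge2$, and let $\phi(u)=0$ for $u<2$. This function is nondecreasing, and $\operatorname{dist}(w,K_x)\in[s-1,s+1]$ because $a\le1$. Apply Lemma 1(ii) with $\psi(w)=\phi(\operatorname{dist}(w,K_x))$ and use (9). This gives
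$$\mathbb E\,\Gamma_s(h)\le0,\qquad \Gamma_s(h)=\min\big\{\phi(s-1)(h-1),\ \phi(s+1)(h-1)\big\}.$$
Define
$$p(s)=\frac{(s-1)_++(s-3)_+}2,\qquad q(s)=\frac{(s-1)_+-(s-3)_+}2 .$$
We claim that $\Gamma_s(h)\ge h\,p(s)/s-q(s)$ for $|h|\le s$, where $p(0)/0$ is read as $0$. If $s\le1$, both sides vanish. If $s>1$, the function $\Gamma_s$ is concave, with $\Gamma_s(s)=(s-3)_+$ and $\Gamma_s(-s)=-(s-1)$. The right-hand side is the chord joining these values, which proves the claim.

Conditioning on $\hat w$ now yields
$$\mathbb E\Big[y\,\frac{p(s)}s\Big]\le\mathbb E\,q(s). \tag{10}$$

**Integrating over levels.** The function $q$ is nondecreasing with values in $[0,1]$. The integral $\int_0^sq$ equals $0$ for $s\le1$, equals $(s-1)^2/4$ for $1\le s\le3$, and equals $s-2$ for $s\ge3$. Hence $\int_0^sq\le p(s)$ and $\int_0^3q=1$.

Suppose that $y>0$ and $x\le r\le X$. By convexity, the point $\hat w+\frac{X-r}y(\pi\hat w-\hat w)$ belongs to $K_r$. Thus $s_r\le s(X-r)/y$. Since $s_r=0$ for $r\ge X$,
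$$\int_x^\infty q(s_r)\,dr\le\frac ys\int_0^sq\le y\,\frac{p(s)}s. \tag{11}$$
If $y=0$, the first and last expressions in (11) are both zero.

Set $Q(x)=\int_x^\infty\mathbb E\,q(s_r)\,dr$. By (10) and (11), $Q(x)\le\mathbb E\,q(s_x)$ for every $x\ge0$. In particular, $Q(0)\le1$. Moreover, $Q$ is absolutely continuous and $Q\le-Q'$ almost everywhere. Therefore $Q(x)\le e^{-x}$.

Lipschitz continuity gives $s_r\ge X-r$. On the event $X\ge x+3$, it follows that $\int_x^\infty q(s_r)\,dr\ge\int_0^3q=1$. Hence $\Pr(X\ge x+3)\le Q(x)$, which proves (8) and (2).

**Passing to a client.** We return to the original units. Let $w^*$ and $w_i^*$ minimize $\epsilon_{\mathcal C}$ and $\epsilon_i$. Put $E=\mathcal E_{\mathcal C}(\hat w)$ and $b=\|w_i^*-w^*\|$. Strong convexity gives $\|\hat w-w^*\|\le\sqrt{2E/\mu}$ and $\mathcal E_{\mathcal C}(w_i^*)\ge\mu b^2/2$. Therefore
$$\begin{aligned}\mathcal E_i(\hat w)&\le\epsilon_{\mathcal C}(\hat w)-\epsilon_{\mathcal C}(w_i^*)+\zeta_i\|\hat w-w_i^*\|\\&\le E+\zeta_i\sqrt{2E/\mu}+\zeta_ib-\tfrac\mu2b^2\ \le\ \frac{\big(\zeta_i+\sqrt{2\mu E}\big)^2}{2\mu}.\end{aligned}$$
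Integrating $l(u,z)-l(u',z)$ against $\mathcal P_i-\hat{\mathcal P}$ shows that $\zeta_i\le L\,d_1(\hat{\mathcal P},\mathcal P_i)$. Substituting (2) proves (3). ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** We use Le Cam's two-point method. Put $d'=\min\{d,A/\sqrt{D_i}\}$ and $\alpha=(A-d'\sqrt{D_i})/\sqrt n\ge0$. Then $\beta=\alpha+d'$. Set $\alpha_i=\beta$ and $\alpha_j=\alpha$ for $j\ne i$. By the triangle inequality,
$$\Big(\sum_jD_j\alpha_j^2\Big)^{1/2}\le\alpha\sqrt n+d'\sqrt{D_i}=A .$$
Under hypothesis $\pm$, client $j$ has examples in $\{-1,1\}$ with mean $\pm\tanh\alpha_j$. Under each hypothesis, $d_1(\mathcal P_i,\mathcal P_j)\le\tanh\beta-\tanh\alpha\le d$.

Let $\theta=\tanh\beta$ and $L'=L/(1+\theta)$, and take
$$l(w,z)=\tfrac\mu2w^2-L'zw,\qquad\mathcal W=[-L'\theta/\mu,\ L'\theta/\mu].$$
This loss is $\mu$-strongly convex and $L$-Lipschitz. Client $i$'s optimum is $\pm L'\theta/\mu$. An output that is zero or has the wrong sign has excess error at least
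$$\frac{(L'\theta)^2}{2\mu}=\frac{L^2}{8\mu}\big(1-e^{-2\beta}\big)^2 .$$

Let $j(k)$ be the client that supplied example $k$. Put $Y=\sum_k\alpha_{j(k)}z_k$ and $V=\sum_k\alpha_{j(k)}^2$. Let $\mathbb E_0$ denote expectation when the $j(k)$ keep their law and the $z_k$ are independent uniform signs. In both sampling models, $\mathbb E_0Y^2=\mathbb E_0V\le A^2$.

Since $\cosh u\le e^{u^2/2}$, the two hypotheses have densities at least $e^{\pm Y-V/2}$ with respect to this reference law. By Jensen's inequality, the two error probabilities of any test sum to at least
$$\mathbb E_0\,e^{-|Y|-V/2}\ge e^{-A-A^2/2}=2\sqrt e\,\delta .$$
One of them therefore exceeds $\delta$. ∎

**Proof of Corollary 1.** The instances above satisfy $d_1(\hat{\mathcal P},\mathcal P_i)\le d$. In the stated limit $\beta\to0$, and $\beta$ is $1+o(1)$ times the minimum in (4). This gives the lower bound.

For the upper bound, Theorem 1 with the group $\{i\}$ and $c=1$ gives the first entry of the minimum. For the second entry, put
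$$\eta=\sqrt{2\ln(2|\mathcal C|)/\min_jD_j},\qquad n'=\lfloor(1-\eta)n\rfloor .$$
For the analysis, extend each dataset to an infinite i.i.d. sequence. Draw $n'$ client indices independently with probabilities $D_j/n$, and take the next unused example of each client drawn. This produces a mixture sample.

By Chernoff's bound, client $j$ is drawn more than $D_j$ times with probability at most $(e^\eta(1-\eta))^{D_j}\le e^{-\eta^2D_j/2}$. Hence all quotas are respected with probability at least $1/2$. The algorithm redraws the indices until this happens and then minimizes the empirical risk. The conditioning at most doubles the failure probability. Thus (3) holds with $c=1$, with $n'$ in place of $n$, and with $\delta/2$ in place of $\delta$. Since $\eta\to0$, this proves (4). ∎

## Appendix D: Proof of Theorem 3

We analyze the process in which every inaccurate probe is replaced by the exact gradient. There are $NT$ probes, so this process agrees with RSCT with probability at least $0.99$.

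Fix $i$. Let $\mathcal C_t$ be its group in epoch $t$, let $n_t=|\mathcal C_t|$, and let $w_t$ be the group's model after Step 1. For $j\in\mathcal C_t$, write $v_j=\nabla J_j(w_t)$ and $r_j=\|v_j-v_i\|$. Let $\bar v_t$ be the average of the $v_j$. Define
$$W_t(r)=\ln\frac{n_t}{|\{j\in\mathcal C_t:r_j\le r\}|},\qquad I_t=\int_0^{3(\rho+\Lambda)}W_t(r)\,dr .$$
The function $W_t$ is nonincreasing and takes values in $[0,\ln N]$. It is determined before $\tau$ is drawn.

**Bounding the disagreement.** Clients with the same selection in Step 4 have probes within $2\tau$ of each other, and so gradients within $3\tau$. Thus $\ln n_t-\ln n_{t+1}\ge W_t(3\tau)$. Taking expectations and summing over $t$ gives
$$\sum_t\mathbb E\int_\rho^{\rho+\Lambda}W_t(3\tau)\,d\tau\le\Lambda\ln N .$$
The interval $[0,3\rho]$ contributes at most $3\rho\ln N$ to $I_t$. Since $T\rho=\Lambda$,
$$\sum_t\mathbb EI_t\le6\Lambda\ln N\le0.03\,B\Lambda=0.03\,T\gamma. \tag{12}$$

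**Keeping similar clients together.** Put $\xi=1/B$, and suppose that $\mathcal N_i\subseteq\mathcal C_t$. For $j\in\mathcal N_i$ and $p\in\mathcal C_t$, the two probe errors and $\kappa_{i,j}$ are each at most $\xi\tau/3$. Hence $\|\tilde g_p-\tilde g_j\|$ differs from $r_p$ by at most $\xi\tau$.

No member of $\mathcal N_i$ can therefore select a client $p$ with $r_p>(1+\xi)\tau$. If the first of the remaining clients in the random order has $r_p\le(1-\xi)\tau$, then all members of $\mathcal N_i$ select it. Given $\tau$, the probability of splitting $\mathcal N_i$ is thus at most
$$1-\frac{|\{p:r_p\le(1-\xi)\tau\}|}{|\{p:r_p\le(1+\xi)\tau\}|}\le W_t((1-\xi)\tau)-W_t((1+\xi)\tau).$$
The right-hand side is nonnegative. Its integral over $\tau\in[0,\rho+\Lambda]$ is at most $\big(\frac1{1-\xi}-\frac1{1+\xi}\big)I_t\le3\xi I_t$. By (12), the probability that $\mathcal N_i$ is ever split is at most $(3\xi/\Lambda)\sum_t\mathbb EI_t\le0.09$.

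**Descent between resets.** The resets divide the epochs into $B$ blocks. For an epoch $t$ in the block that starts at $t_0$, let $\chi_t=1$ if $n_t\ge n_{t_0}/2$, and let $\chi_t=0$ otherwise. At most $\log_2N\le0.01B$ blocks contain an epoch with $\chi_t=0$.

Within a block, put
$$\Phi_t=\frac1{n_{t_0}}\sum_{j\in\mathcal C_t}\big(J_j(w_t)-\inf J_j\big)\ge0,$$
with the final value taken before the next reset. Then $\Phi_{t_0}\le\Delta\le R\gamma^2/H$. The noise $e_t=\hat g-\bar v_t$ satisfies $\mathbb E\|e_t\|^2\le\gamma^2$.

By smoothness, Step 3 changes the group's average loss by at most $(\|e_t\|^2-\|\bar v_t\|^2)/(2H)$. Step 4 only removes nonnegative terms from $\Phi_t$. Hence
$$\Phi_{t+1}\le\Phi_t-\frac{\chi_t\|\bar v_t\|^2}{4H}+\frac{\|e_t\|^2}{2H}.$$
Summing within each block yields
$$\mathbb E\Phi_t\le\frac{3R\gamma^2}{2H},\qquad\frac1T\sum_t\mathbb E\big[\chi_t\|\bar v_t\|^2\big]\le6\gamma^2. \tag{13}$$

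**Bounding the client's gradient.** Let $\Pi$ be the projection onto the ball of radius $\Lambda$ about the origin. Then
$$\Pi v_i=\bar v_t+\frac1{n_t}\sum_{j\in\mathcal C_t}(\Pi v_i-\Pi v_j)+\frac1{n_t}\sum_{j\in\mathcal C_t}(\Pi v_j-v_j).$$
The middle term has norm at most
$$\frac1{n_t}\sum_j\min\{r_j,2\Lambda\}=\int_0^{2\Lambda}\big(1-e^{-W_t(r)}\big)\,dr\le I_t .$$
For the last term, use $(\|v\|-\Lambda)_+\le\|v\|^2/(4\Lambda)$ and $\|v_j\|^2\le2H(J_j(w_t)-\inf J_j)$. When $\chi_t=1$, its norm is at most $H\Phi_t/\Lambda$. By (12), (13) and the Cauchy–Schwarz inequality,
$$\frac1T\sum_t\mathbb E\big[\chi_t\min\{\|\nabla J_i(w_t)\|,\Lambda\}\big]\le(\sqrt6+0.03+1.5)\gamma<4\gamma .$$
Since $\Lambda\ge40\gamma$, Markov's inequality applies at level $40\gamma$. Allowing for epochs with $\chi_t=0$, the output has gradient norm above $40\gamma$ with probability at most $0.1+0.01$.

**Completing the proof.** If $\mathcal N_i$ is never split, Step 3 costs client $i$ at most $T(1+\sigma^2/(m_i\gamma^2))$ gradients in total. For Step 2, note that
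$$\mathbb E\,\tau^{-2}=\frac1{\rho(\rho+\Lambda)}\le\frac1{T\rho^2}.$$
The expected total cost of the probes is therefore $O\big((T+B^4\sigma^2/\gamma^2)\ln(NT)\big)$. The cost exceeds ten times its expectation with probability at most $0.1$. Since $T=O(BH\Delta/\gamma^2)$, these bounds give (5). The failure probabilities sum to at most $0.01+0.09+0.11+0.1<1/3$. ∎

## Appendix E: Proofs of Corollary 2 and Proposition 1

**Proof of Corollary 2.** Interleave $k=O(\ln(2N/\delta))$ independent copies of RSCT, and reserve one further time slot for local work. By Hoeffding's inequality and a union bound, with probability $1-\delta/2$ every client has at least $0.6k$ copies that satisfy both conclusions of Theorem 3.

On this event, client $i$ receives its first $\lceil0.6k\rceil$ outputs within $k+1$ times the bound (5). At least one of them has gradient norm at most $40\gamma$. The client estimates its gradient at each of these outputs by the method of Section 5.1, with accuracy $\gamma$ and failure probability $\delta/(2Nk)$. This takes $O(k\ln(2Nk/\delta)(1+\sigma^2/\gamma^2))$ gradients. If all estimates are accurate, the output with the smallest estimated norm has gradient norm at most $42\gamma$. ∎

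**Proof of Proposition 1.** We use the following result of Arjevani *et al.* [26, Theorem 3 and its proof]. There are universal $c_0,c_1>0$ such that, if $\gamma^2\le c_0H\Delta$, every randomized stochastic first-order algorithm has a hard instance satisfying Assumptions 1 and 2 in sufficiently high dimension. On this instance, with probability at least $1/2$, each of its first $c_1H\Delta\sigma^2/\gamma^4$ query points has gradient norm above $\gamma$.

Give one loss to $m$ clients, including $i$, and give the zero loss to the others. The scheme is then a single algorithm that makes at most $mS+1$ queries, counting its output. The cited result gives the first term.

For the second term, let $J_\pm(w)=\frac H2w^2\pm2\gamma w$ on $\mathbb R$, with $w^0=0$ and Gaussian gradient noise of variance $\sigma^2$. Assumption 1 holds if $c_0\le1/2$. Give $J_+$ to $m-1$ fixed clients other than $i$, and give $J_-$ to the remaining clients other than $i$. Client $i$ has either $J_+$ or $J_-$, and in both cases at least $m$ clients have its loss.

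No point has gradient norm at most $\gamma$ for both losses. The two laws of the transcript must therefore have total variation distance at least $1/3$. Only client $i$'s gradients distinguish the two cases, so the Kullback–Leibler divergence is at most $8S\gamma^2/\sigma^2$. Pinsker's inequality gives $S\ge\sigma^2/(36\gamma^2)$. ∎
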